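# A Short Proof of the Characterization of Walk-Perfect Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A graph is *walk-perfect* if, for every choice of endpoints $s$ and $t$, the cut and nonnegativity inequalities describe the convex hull of its $s$-$t$ traveling salesman walks. Lam and Newman proved that a connected graph is walk-perfect exactly when it has no $C_6$ minor. One of their proofs combines a computer enumeration with a long case analysis, and the other depends on the excluded minor theorem of Fonlupt and Naddef.

We give a short, self-contained proof of the full theorem, including the case $s=t$. It needs neither a computer nor an excluded minor theorem.

## 1 Introduction

The cut relaxation is a standard lower bound for the traveling salesman problem, and it is natural to ask on which graphs it is exact. Fonlupt and Naddef [FN92] answered this question for closed walks through all the vertices. Lam and Newman [LN08] answered it for walks with arbitrary prescribed endpoints. This paper gives a simpler proof of their answer.

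### 1.1 Notation and definitions

Graphs are finite and loopless, and may have parallel edges. Let $G=(V,E)$ be connected and let $s,t\in V$, possibly with $s=t$. We write $\delta(S)$ for the set of edges leaving $S\subseteq V$, $\chi_e$ for the unit vector of an edge $e$, and $x(F)=\sum_{e\in F}x_e$. The *demand* $f(S)$ is $1$ if $S$ separates $s$ from $t$, and $2$ otherwise. We abbreviate $f(\{v\})$ to $f(v)$. The cut relaxation is

$$P(G,s,t)=\{x\in\mathbb R^E_+ : x(\delta(S))\ge f(S)\ \text{ for all } \emptyset\ne S\subsetneq V\}.$$

A nonempty proper subset $S$ is *tight* for $x$ if $x(\delta(S))=f(S)$.

An *$s$-$t$ traveling salesman walk*, or simply a *walk*, goes from $s$ to $t$ and visits every vertex. We identify it with the vector counting how often it uses each edge. By Euler's theorem, $y\in\mathbb Z_+^E$ is a walk if and only if

* the edges used by $y$ connect $V$, and
* $y(\delta(v))\equiv f(v) \pmod 2$ for every $v\in V$.

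Since $\sum_v y(\delta(v))$ and $\sum_v f(v)$ are even, it suffices to check the parity condition at all vertices but one.

Let $Q(G,s,t)$ be the convex hull of the walks. Clearly $Q(G,s,t)\subseteq P(G,s,t)$. A walk remains a walk if we add $2$ to any entry, or subtract $2$ from an entry that is at least $3$. Hence $Q(G,s,t)$ is the sum of a polytope and $\mathbb R_+^E$. It is therefore a full-dimensional polyhedron, and its facets are given by inequalities $c\cdot y\ge\gamma$ with $c\ge0$.

Two vertices of a simple graph are *twins* if they have degree $2$ and the same two neighbors.

### 1.2 Our results

We prove the theorem of Lam and Newman, stated as Theorem 2.2 below, using only textbook facts about graphs and polyhedra. Section 2 reviews the earlier proofs and shows that a $C_6$ minor rules out walk-perfection. Section 3 shows that a simple 2-connected $C_6$ minor free graph has at most five vertices or contains twins. Section 4 shows that neither can happen in a smallest counterexample.

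There are two main simplifications. First, a splitting-off argument reduces graphs with at most five vertices to fractional 2-factors. These are convex combinations of Hamiltonian cycles, because two disjoint cycles need six vertices. This replaces the computer enumeration.

Second, we study a smallest counterexample through both an extreme point of $P$ outside $Q$ and a facet of $Q$ that cuts it off. Both have full support. The facet excludes all twins other than $\{s,t\}$, and the extreme point excludes the twins $\{s,t\}$. These two short arguments replace the nested case analyses in Lemmas 4.4 and 4.5 of [LN08].

## 2 Walk-Perfection

Fonlupt and Naddef [FN92] characterized by three excluded minors the connected graphs with $P(G,s,s)=Q(G,s,s)$, called *TSP-perfect* graphs. Lam [Lam05] gave another proof of their theorem. Conforti, Fiorini and Pashkovich [CFP16] gave a shorter one, through an excluded minor theorem for cut dominants. Allowing distinct endpoints leads to the following notion.

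**Definition 2.1** [LN08] *A connected graph $G$ is* walk-perfect *if $P(G,s,t)=Q(G,s,t)$ for all $s,t\in V$, distinct or not.*

**Theorem 2.2** [LN08] *A connected graph is walk-perfect exactly when it has no $C_6$ minor.*

To our knowledge, the only earlier proofs are the two in [LN08]. The first builds all 2-connected $C_6$ minor free graphs from $K_5$ by taking minors and duplicating vertices of degree 2. It checks $K_5$ with the program `polymake` and follows walk-perfection through each operation. The second attaches a path of length three between $s$ and $t$ and applies the theorem of Fonlupt and Naddef. That reduction is brief, but it relies on a much harder theorem, even if one uses the proof in [CFP16].

Our proof is closest to the first, from which we take the reduction to blocks and the focus on twins. Other borrowed ideas are credited where they are used. We begin with necessity, for which we place the 6-cycle example of [LN08] directly inside $G$.

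**Lemma 2.3** *A connected graph with a $C_6$ minor is not walk-perfect.*

**Proof.** Since $G$ is connected, we can partition $V$ into connected sets $V_1,\dots,V_6$ with an edge $e_i$ from $V_i$ to $V_{i+1}$ for each $i$ (indices modulo 6). Choose $s\in V_1$ and $t\in V_4$. Let $x$ be $2$ on the edges inside the sets $V_i$, $1$ on $e_1,\dots,e_6$, and $0$ elsewhere. Every cut either splits some $V_i$ or contains at least two of the $e_i$, so $x\in P(G,s,t)$.

Suppose $x$ is a convex combination of walks. These use only edges in the support of $x$, and one of them uses $e_1,\dots,e_6$ at most six times in total. Shrinking each $V_i$ turns it into a walk in $C_6$ that joins opposite vertices and visits all six. Its length is odd, at least five and at most six, so it is a Hamiltonian path. But every Hamiltonian path of $C_6$ has adjacent ends. □

## 3 Twins in $C_6$ Minor Free Graphs

A graph is $C_6$ minor free precisely when all its cycles have length at most five. We need only the following consequence of the structure theorem of [LN08], which is also proved there by considering a longest cycle.

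**Lemma 3.1** *Every simple 2-connected $C_6$ minor free graph with at least six vertices contains twins.*

**Proof.** Let $C$ be a longest cycle. An *ear* is a path of length at least two that meets $C$ exactly in its two ends. An ear is no longer than either arc of $C$ between its ends, since otherwise it could replace that arc to give a longer cycle. As $|C|\le5$, every ear has length two and its ends are at distance two on $C$.

By 2-connectivity, every vertex $u$ outside $C$ lies on an ear, and so has two neighbors on $C$. Two adjacent vertices outside $C$ would thus give an ear of length three. Hence all neighbors of $u$ lie on $C$. No two of them are consecutive, so there are exactly two. This shows that *every vertex outside a longest cycle has degree 2.*

Since there are at least six vertices, some vertex $u$ lies outside $C$. Its neighbors $a,b$ are the ends of an arc $a,v,b$ of $C$. Replacing $v$ by $u$ gives a longest cycle that misses $v$. So $v$ also has degree 2, and $u,v$ are twins. □

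## 4 Characterization of Walk-Perfect Graphs

### 4.1 Graphs with at Most Five Vertices

The first lemma is a path version of the parsimonious property of Goemans and Bertsimas [GB93]; see [AKS15] for another adaptation to paths. We prove it directly, by a fractional form of Lovász's splitting-off technique [Lov76].

For a vector $x$ on the edges of a complete graph, put $\bar x=x+\chi_{st}$ if $s\ne t$, and $\bar x=x$ if $s=t$. This familiar device (see, for example, [MS11]) turns every cut constraint into $\bar x(\delta(S))\ge2$.

**Lemma 4.1** *Let $K$ be the complete graph on $V$, with $|V|\ge3$, and let $d\ge0$ be edge costs satisfying the triangle inequality. For every $x^0\in P(K,s,t)$ there is $x\in P(K,s,t)$ with $d\cdot x\le d\cdot x^0$ and $x(\delta(v))=f(v)$ for all $v\in V$.*

**Proof.** Among the points $x\in P(K,s,t)$ with $d\cdot x\le d\cdot x^0$, choose one with the smallest sum of entries. If $A$ and $B$ are tight, $A\cap B\neq\emptyset$ and $A\cup B\ne V$, then $A\cup B$ is tight, because

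$$4=\bar x(\delta(A))+\bar x(\delta(B))\ge \bar x(\delta(A\cap B))+\bar x(\delta(A\cup B))\ge 2+2 .$$

Suppose $x(\delta(v))>f(v)$, and choose $a$ with $x_{va}>0$. Since $x_{va}$ cannot be decreased, some tight set contains $a$ but not $v$. The union $A$ of all such sets is tight. Moreover $A\cup\{v\}\ne V$, since $\{v\}$ is not tight.

There is a vertex $b\notin A\cup\{v\}$ with $x_{vb}>0$, for otherwise

$$x(\delta(A\cup\{v\}))=f(A)-x(\delta(v))<1.$$

Now add $\varepsilon(\chi_{ab}-\chi_{va}-\chi_{vb})$ to $x$. The only cuts that decrease are those separating $v$ from both $a$ and $b$, and none of these is tight, by the definition of $A$. For small $\varepsilon>0$ the new point is therefore feasible. It costs no more than $x$ and has a smaller sum of entries, a contradiction. □

The next lemma is classical. Its proof is the usual analysis of fractional matchings, which goes back to Balinski [Bal65].

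**Lemma 4.2** *For $3\le n\le5$, every $z\in[0,1]^{E(K_n)}$ with $z(\delta(v))=2$ for all $v$ is a convex combination of Hamiltonian cycles.*

**Proof.** We may assume that $z$ is an extreme point of the polytope of such vectors. Suppose it has fractional entries, and let $H$ be the graph formed by the corresponding edges and their ends. By the degree equations, $H$ has minimum degree at least two. Since $z$ is extreme, the equations at the vertices of $H$ determine the fractional entries, so $|E(H)|\le|V(H)|$. Thus $H$ is 2-regular, and since $n\le5$ it is a single cycle.

The two fractional entries at each vertex of $H$ sum to $1$, so $z(E(H))=|V(H)|/2$. This is an integer, because the entries of $z$ sum to $n$. Hence $H$ is an even cycle. Alternately adding and subtracting $\varepsilon$ around it shows that $z$ is not extreme, a contradiction.

So $z$ is the incidence vector of a spanning 2-regular subgraph, which again is a single cycle. □

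**Lemma 4.3** *Every simple connected graph $G$ with at most five vertices is walk-perfect.*

**Proof.** This is immediate for $|V|\le2$, so assume $|V|\geq 3$. Given $x^0\in P(G,s,t)$ and $c\ge0$, it suffices to find a walk of cost at most $c\cdot x^0$, since $x^0$ then satisfies every facet inequality of $Q(G,s,t)$.

Let $d$ be the shortest path distance in $G$ under $c$. Extend $x^0$ by zeros to the complete graph and take $x$ from Lemma 4.1, so that $d\cdot x\le c\cdot x^0$. Then $\bar x(\delta(v))=2$ for all $v$. Also $\bar x_{uv}\le1$ for every edge $uv$, since

$$2\le \bar x(\delta(\{u,v\}))=4-2\bar x_{uv}.$$

By Lemma 4.2, $\bar x$ is a convex combination of Hamiltonian cycles. If $s\ne t$, all these cycles contain $st$, because $\bar x_{st}\ge1$. Hence $x$ is a convex combination of Hamiltonian $s$-$t$ paths if $s\neq t$, and of Hamiltonian cycles if $s=t$. One of them has length at most $d\cdot x$. Replacing its edges by shortest paths of $G$ gives the required walk. □

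### 4.2 A Smallest Counterexample

Suppose that $P(G,s,t)\ne Q(G,s,t)$ for some connected $C_6$ minor free graph $G$. Choose $(G,s,t)$ with as few edges as possible, and write $P$ and $Q$ for the two polyhedra. Both have recession cone $\mathbb R_+^E$, so $P$ has an extreme point $x\notin Q$. Fix a facet inequality $c\cdot y\ge\gamma$ of $Q$ that $x$ violates. Then $c\ge0$, and

$$\text{every walk of } G \text{ costs more than } c\cdot x. \tag{1}$$

**Lemma 4.4** *The graph $G$ is simple and 2-connected and has at least six vertices. All entries of $x$ and $c$ are positive.*

**Proof.** If $x_e=0$, then $x$ satisfies the cut constraints of $G-e$, which is therefore connected. By minimality, $x$ is a convex combination of walks of $G-e$, contrary to $x\notin Q$. So all entries of $x$ are positive. If $e,e'$ were parallel, then $x\pm\varepsilon(\chi_e-\chi_{e'})$ would lie in $P$ for small $\varepsilon$. Hence $G$ is simple, and $|V|\ge6$ by Lemma 4.3.

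Let $G'$ arise from $G$ by shrinking a connected set of at least two vertices, with $s$ and $t$ replaced by their images. Every cut of $G'$ is a cut of $G$ with the same demand. By minimality, the restriction of $x$ to $G'$ is a convex combination of walks. So $G'$ has a walk of cost at most $\sum_{e\in E(G')}c_ex_e$. We use this observation twice.

If $c_e=0$, shrink the two ends of $e$ and take such a walk. Add one or two copies of $e$, so that one end of $e$ has the correct parity. The result is a walk of $G$ that contradicts (1).

If $v$ is a cut vertex, write $G=G_1\cup G_2$, where $G_1$ and $G_2$ are connected, each has an edge, and they share only $v$. Each arises by shrinking the other, so each has a walk as above. The sum of these two walks connects $V$ and has the correct parity at every vertex other than $v$. It is thus a walk of $G$, again contradicting (1). □

We now use the facet. The exchange in the next proof, which moves one traversal to the cheaper twin, comes from Lemma 4.4 of [LN08].

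**Lemma 4.5** *If $u,v$ are twins in $G$, then $\{u,v\}=\{s,t\}$.*

**Proof.** Call a walk *optimal* if it costs $\gamma$. Since all costs are positive,

$$\text{an optimal walk uses each edge at most twice, and only once if it lies on a cycle of used edges.}\tag{2}$$

Otherwise, removing two copies of the edge would give a cheaper walk.

Let $u,v$ be twins with neighbors $a,b$, named so that $c(\delta(u))\ge c(\delta(v))$. Suppose $\{u,v\}\ne\{s,t\}$, so that $f(u)=2$ or $f(v)=2$.

The optimal walks affinely span the hyperplane $c\cdot y=\gamma$. This is not the hyperplane $y(\delta(u))=f(u)$, because $c_{va}>0$. So some optimal walk $y$ has $y(\delta(u))>f(u)$, and by parity

$$y(\delta(u))\ge f(u)+2\ge 3.$$

By (2), $y$ uses both edges at $u$, at least one of them twice. By (2) again, it omits an edge of the cycle $a,u,b,v$. We may therefore assume $y_{vb}=0$ and $y_{va}\ge1$. Put

$$y'=y-\chi_{ua}-\chi_{ub}+\chi_{va}+\chi_{vb}.$$

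This vector has the same degree parities as $y$, still uses an edge at $u$, and joins $a$ to $b$ through $v$. Hence it is a walk. It costs no more than $y$, so it is optimal.

Now $y'_{va}\le2$ forces $y_{va}=1$, so $f(v)=1$ by parity. Then $f(u)=2$, which gives $y_{ua}=y_{ub}=2$. But then $y'$ uses the whole cycle $a,u,b,v$ and uses $va$ twice, contradicting (2). □

The remaining pair is excluded by the extreme point.

**Lemma 4.6** *The vertices $s$ and $t$ are not twins in $G$.*

**Proof.** Suppose they are twins, with neighbors $a,b$. Define

$$g=\chi_{sa}-\chi_{sb}-\chi_{ta}+\chi_{tb},\qquad h=\chi_{sa}+\chi_{sb}-\chi_{ta}-\chi_{tb}.$$

Since $x$ is extreme and has no zero entry, the incidence vectors of its tight cuts span $\mathbb R^E$. So there are tight sets $S$ and $R$ with $g(\delta(S))\ne0$ and $h(\delta(R))\ne0$.

The condition on $S$ forces it to separate $s$ from $t$ and $a$ from $b$. By symmetry, assume $s,a\in S$ and $t,b\notin S$. Then $x(\delta(S))=1$, while $S\setminus\{s\}$ and $S\cup\{t\}$ are nonempty proper subsets with demand $2$. Their constraints read

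$$1-x_{sb}+x_{sa}\ge2,\qquad 1-x_{ta}+x_{tb}\ge2 .$$

Hence $x_{sa}>1$ and $x_{tb}>1$.

The condition on $R$ forces it to separate $s$ from $t$ but not $a$ from $b$. So $\delta(R)$ contains both edges at $s$ or both edges at $t$. In either case $x(\delta(R))>1=f(R)$, although $R$ is tight. □

**Proof of Theorem 2.2.** Necessity is Lemma 2.3. If sufficiency failed, a smallest counterexample would contain twins by Lemmas 4.4 and 3.1. This contradicts Lemmas 4.5 and 4.6. □
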